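\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,mathptmx}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{appxlem}{Lemma}[section]
\newcommand{\Irr}{\mathit{Irr}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\head}[1]{\medskip\noindent\underline{\bf #1}:}

\title{A Dichotomy for Asymmetric Unification modulo\\ Ground Theories with Tame Unary Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the time complexity of asymmetric unification modulo a fixed finite
convergent ground rewrite system, under one assumption that we call tameness.
The assumption concerns unary symbols. It holds, for instance, if they are
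injective or absent, whatever the rules for the other symbols may be. For every
tame system the problem is in P or NP-complete, and an algorithm tells which.
Free constants and free function symbols do not change the answer. We prove the
same dichotomy for ordinary unification under a stronger assumption. For
arbitrary finite convergent ground systems we prove that each of the two
problems is NP-complete or else is in P for inputs of any fixed depth. Unbounded
depth remains open outside our assumptions.
\end{abstract}

\section{Introduction and Motivation}

Asymmetric unification~\cite{Erb13} asks for a unifier that leaves the
right-hand sides of the equations irreducible. It has been studied for
individual theories~\cite{Erb13,LMMNR,MMN} and for disjoint unions~\cite{Erb14}.
Ravishankar, Gero and Narendran~\cite{RGN} found that its complexity is delicate
even for ground rules. The problem is in P modulo
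\[ g(a)\to f(a,a,a),\qquad g(b)\to f(b,b,b), \]
and it becomes NP-complete when the two arrows are reversed. They give a separate
algorithm or reduction for each of their systems. This raises the question of
what decides the complexity for a ground system, and whether anything lies
between the two outcomes.

We answer the question for all \emph{tame} ground systems
(Theorem~\ref{thm:main}). A system is tame unless some unary symbol identifies two
distinct terms that can be decomposed indefinitely; see
Definition~\ref{def:tame}. In particular, every ground system without unary
symbols is tame, and so are the ground systems of~\cite{RGN}. Tameness depends
only on the equational theory, so the theorem covers all convergent orientations
of a tame theory at once. The dividing line is the existence of a cyclic
polymorphism of the algebra of normal forms. Our hardness result needs no
tameness, and neither does our result for inputs of bounded depth
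(Theorem~\ref{thm:depth}). We do not obtain the full dichotomy for systems that
are not tame.

The closest earlier work, apart from~\cite{RGN}, is of two kinds.
Kozen~\cite{Kozen} showed that solving equations modulo ground identities is
NP-complete when the identities are part of the input. Larose and
Z\'adori~\cite{LZ} treated equations over a fixed \emph{finite} algebra as a
constraint satisfaction problem, so that a dichotomy for them now follows from
the theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}.

We use that theorem too, but the algebra of normal forms is infinite. The main
obstacle is the failure of cancellativity. If $f(a,z)$ and $f(b,z)$ are equal in
the theory, then an equation $f(x,y)\approx^? f(x',y')$ cannot be decomposed, and
such choices can be nested to any depth. Two ideas overcome this. First,
irreducibility constraints force every cyclic polymorphism to \emph{forget} the
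differences that a non-unary symbol can hide (Lemma~\ref{lem:forget}). Second,
once these differences are forgotten, deep terms can be replaced by finitely many
\emph{sets} of terms, and the polymorphism survives the replacement. Operations
on sets of values go back to Feder and Vardi~\cite{FV}. The classes of variables
that we use are those of syntactic unification~\cite{PW}.

\section{Notations and Preliminaries: Ground Rewriting, Constraint Satisfaction}

\head{Ground Rewriting}
We follow~\cite{BN} for terminology. Throughout, $R$ is a fixed finite convergent
ground system over a finite signature $\Sigma$. Constants are symbols of
arity~$0$, and $\bot$ is a new constant. Let $F$ be the set of ground normal
forms over $\Sigma\cup\{\bot\}$. For normal forms $\bar a=(a_1,\dots,a_k)$ we write
$f[\bar a]$ for the normal form of $f(\bar a)$. We write $\bar a\in\Irr_f$ if
$f(\bar a)$ is irreducible.

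Let $D$ be the finite set of all subterms of normal forms of subterms of rules,
and let $O=F\setminus D$. Thus $\bot\in O$. The next lemma also holds for normal
forms containing variables or free symbols.

\begin{lem}[Freeness outside $D$]\label{lem:free}
If $f[\bar a]\notin D$, then $f(\bar a)$ is irreducible. If $f[\bar a]\in D$, then
all $a_i$ are in $D$. Hence if $f[\bar a]=g[\bar b]$ and $(f,\bar a)\ne(g,\bar b)$,
then this value and all the arguments are in $D$.
\end{lem}
\begin{proof}
If $f(\bar a)$ is reducible, then it is a left-hand side, so its arguments and its
normal form are in $D$. If it is irreducible and lies in $D$, then its arguments
are in $D$ because $D$ is closed under subterms.
\end{proof}

\head{Constraint Satisfaction}
For a relational structure $\mathbb B$, the problem $\CSP(\mathbb B)$ is the
satisfiability in $\mathbb B$ of conjunctions of atoms. A relation is
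\emph{definable} if it is defined by an existentially quantified conjunction of
atoms and equalities. A \emph{polymorphism} is an operation which, applied
coordinatewise, preserves every relation. It then preserves every definable
relation. An operation $m$ of arity $p\ge2$ is \emph{cyclic} if
$m(x_1,\dots,x_p)=m(x_2,\dots,x_p,x_1)$, and \emph{idempotent} if
$m(x,\dots,x)=x$. We use three known results, in which $\mathbb B$ is finite and
has finitely many relations.
\begin{enumerate}[(C1)]
\item If $\mathbb B$ has a cyclic polymorphism, then $\CSP(\mathbb B)$ is in
P~\cite{Bulatov,Zhuk}.
\item If all singletons are relations of $\mathbb B$ and $\mathbb B$ has no cyclic
polymorphism, then $\CSP(\mathbb B)$ is NP-complete~\cite{BJK,BK}.
\item An idempotent algebra with $n$ elements that has a cyclic term operation
has one of every prime arity $p>n$~\cite{BK}.
\end{enumerate}

Let $\FF$ be the structure on $F$ whose relations are $x=f[\bar y]$ and
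$\Irr_f(\bar y)$, for $f\in\Sigma\cup\{\bot\}$. Let $\FF^{=}$ be the same structure
without the relations $\Irr_f$. Every singleton is definable in both, so all their
polymorphisms are idempotent.

\section{Asymmetric Unification}

\begin{defn}
An asymmetric unifier of
$\{s_1\approx^?_{\downarrow}t_1,\dots,s_n\approx^?_{\downarrow}t_n\}$ is a
substitution $\theta$ such that $\theta(t_i)$ is the $R$-normal form of
$\theta(s_i)$ for every $i$.
\end{defn}

We study the decision problem. The input may contain \emph{free symbols}, that is,
constants and function symbols outside $\Sigma$.

We may assume that unifiers are normalized. Naming every subterm by a variable
then gives a problem in \emph{standard form}: a set of \emph{definitions}
$x=f[\bar y]$ and atoms $\Irr_f(\bar y)$. There is one atom of the second kind for
each non-variable subterm of a right-hand side. The names of $s_i$ and $t_i$ are
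identified. Conversely, the two kinds of atoms are expressed by
$f(\bar y)\approx^?_{\downarrow}x$ and $f(\bar y)\approx^?_{\downarrow}f(\bar y)$.
Ordinary unification is the case in which there are only definitions.

Let $\sim$ be the least equivalence on the variables of a problem such that
\[ x\sim x',\quad x=f[\bar y],\quad x'=f[\bar z]\qquad\text{imply}\qquad
   y_i\sim z_i\text{ for all }i. \]
Its equivalence classes are called \emph{classes}. For each definition
$x=f[\bar y]$ and each $i$, the \emph{class graph} has an edge labelled $(f,i)$
from the class of $x$ to the class of $y_i$. A class has a \emph{conflict} if two
different symbols occur in the definitions of its variables.

\begin{lem}[Removing free symbols]\label{lem:remove}
Asymmetric unification modulo $R$ with free symbols, the same problem without free
symbols, and $\CSP(\FF)$ are polynomial-time equivalent. The same holds for
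ordinary unification and $\CSP(\FF^{=})$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:free} and induction on $\sim$, a solution gives two variables of
one class values that are equal or both in $D$. Let $Y$ be the set of classes from
which a class containing a definition with a free symbol is reachable. Their
values are outside $D$. So all variables of a class in $Y$ have the same value,
and its definitions hold syntactically. If a class in $Y$ has a conflict or lies on
a cycle, there is no solution.

Otherwise identify the variables of each class in $Y$, and identify corresponding
arguments of its definitions. Delete all atoms that contain a free symbol or a
variable from $Y$. A solution of the remaining problem extends to $Y$ by
evaluating the definitions bottom-up. The new values are outside $D$, so the
deleted irreducibility atoms hold.

Finally, a solution of a problem over $\Sigma\cup\{\bot\}$ becomes a solution in
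$F$ when every maximal subterm that is a variable or has a free root symbol is
replaced by $\bot$.
\end{proof}

From now on, problems are in standard form and solutions take values in $F$.

\section{Tame Theories}\label{sec:tame}

Let $\asymp$ be the least equivalence on $F$ that is \emph{closed under
decomposition}: $f[\bar a]\asymp f[\bar b]$ implies $a_i\asymp b_i$ for all $i$. We
say that $a$ and $b$ are \emph{linked} if $a\asymp b$, and we call the equivalence
classes \emph{blocks}. Thus $\asymp$ is equality exactly when every symbol is
cancellative, that is, injective.

\begin{lem}[Links]\label{lem:link}
Distinct linked elements lie in $D$. The relation $\asymp$ is computable from $R$
and definable in $\FF^{=}$.
\end{lem}
\begin{proof}
The relation ``equal or both in $D$'' is closed under decomposition by
Lemma~\ref{lem:free}. This gives the first claim, and shows that $\asymp$ can be
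computed by a closure procedure inside $D$.

Let $N$ be a reflexive definable relation properly contained in $\asymp$. Then $N$
fails to be symmetric, transitive, or closed under decomposition. Compose it,
accordingly, with its converse, with itself, or with a suitable relation
$\{(a_i,b_i)\mid (f[\bar a],f[\bar b])\in N\}$. All three are reflexive, so we
obtain a strictly larger definable relation inside $\asymp$. Starting from
equality, we reach $\asymp$ after finitely many steps.
\end{proof}

The \emph{block graph} has an edge labelled $(f,i)$ from the block of $f[\bar a]$ to
the block of $a_i$. At most one edge with a given label leaves a block. No edge
leads from $D$ to $O$, and edges inside $O$ lead to proper subterms. An element is
\emph{deep} if a path with $|D|$ edges starts at its block. For elements of $D$
this just says that a cycle is reachable.

\begin{defn}\label{def:tame}
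$R$ is \emph{tame} if $h[a]\ne h[b]$ for every unary symbol $h$ and all distinct
deep elements $a,b$. It is \emph{strictly tame} if no two distinct deep elements
are linked.
\end{defn}

Both conditions need to be checked only in $D$, so they are decidable. Both depend
only on the equational theory. A strictly tame system is tame. Cancellative
systems are strictly tame, and so are systems whose block graph has no cycle.

\begin{thm}\label{thm:main}
Let $R$ be a finite convergent ground system, and let $p>|D|+1$ be prime.
\begin{enumerate}[(a)]
\item Suppose that $R$ is tame. Then asymmetric unification modulo $R$ is in P if
$\FF$ has a cyclic polymorphism of arity $p$, and is NP-complete otherwise.
\item Suppose that $R$ is strictly tame. Then ordinary unification modulo $R$ is in
P if $\FF^{=}$ has a cyclic polymorphism of arity $p$, and is NP-complete otherwise.
\end{enumerate}
Both parts hold with or without free symbols. For each part there is an algorithm
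which, given such an $R$, correctly answers ``in P'' or ``NP-complete''.
\end{thm}

\head{Pinned classes}
Modulo $R$, a conflict or a cycle need not mean failure, but it confines values to
$D$. The following sets are called \emph{anchors}:
\begin{itemize}
\item for $f\neq g$, the union of the blocks that contain both some $f[\bar a]$ and
some $g[\bar b]$;
\item for a nonempty word $\pi$ of labels, the union of the blocks at which a
closed path labelled $\pi$ starts;
\item for an anchor $S$ and a label, the union of the blocks reached from $S$ by an
edge with that label.
\end{itemize}
Anchors are subsets of $D$ and are definable in $\FF^{=}$. The family of anchors is
computable, since the labels generate a finite monoid of partial maps on the
blocks in $D$. For an anchor $S$ put
\[ G_{f,S}=\{(f[\bar a],\bar a)\mid f[\bar a]\in S\}. \]
This is a definable relation on $D$.

A class is \emph{pinned} if it is reachable, possibly by the empty path, from a
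class that has a conflict or lies on a cycle. Every solution maps the class graph
homomorphically to the block graph. So for a pinned class $C$ we can find, in
polynomial time, an anchor $S_C$ that contains the values of its variables in all
solutions.

\head{Shapes}
A \emph{shape} is a ground term over $\Sigma\cup\{\bot,\bullet\}$, where $\bullet$
is a new constant. Constants have height~$0$. Define
\[ F_\bullet=F,\qquad
   F_{f(t_1,\dots,t_k)}=\{w\mid w\asymp f[\bar a]\text{ for some }a_i\in F_{t_i}\}. \]
These sets are definable in $\FF^{=}$. If $t$ has height at least $|D|$, then all
elements of $F_t$ are deep.

A class that is pinned or has no definitions gets the shape $\bullet$. Any other
class has a unique symbol $f$, and gets the shape $f(t_1,\dots,t_k)$, where $t_i$ is
the shape of its $(f,i)$-successor. The recursion terminates because classes on
cycles are pinned. By induction, every solution maps a variable of shape $t$ into
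$F_t$. The \emph{depth} of a problem is the greatest height of a shape of one of
its classes, after the reduction of Lemma~\ref{lem:remove}.

\begin{thm}\label{thm:depth}
Let $R$ be any finite convergent ground system. Asymmetric unification modulo $R$
is NP-complete, or else for every fixed $L$ it is in P for problems of depth at
most $L$. The same holds for ordinary unification.
\end{thm}

\section{Theories for which asymmetric unification is NP-complete}

This section does not assume tameness. We first approximate each $F_t$ by a finite
subset $A_t$:
\[ A_\bullet=D\cup\{\bot\},\qquad
   A_{f(t_1,\dots,t_k)}=\{w\mid w\asymp f[\bar a]\text{ for some }a_i\in A_{t_i}\}. \]
Define a map $r_t$ on $F_t$ as follows. It fixes the elements of $D$. For $w\in O$
let $r_\bullet(w)=\bot$. If $t=f(\bar t)$ and $w\in F_t\cap O$, then $w$ is a term
$f(\bar a)$ with $a_i\in F_{t_i}$, and we let
$r_t(w)=f[r_{t_1}(a_1),\dots,r_{t_k}(a_k)]$.

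\begin{lem}[Retraction]\label{lem:retract}
The map $r_t$ sends $F_t$ into $A_t$, fixes $A_t$ pointwise, and sends elements of
$O$ to elements of $O$. For $a_i\in F_{t_i}$ we have
$r_{f(\bar t)}(f[\bar a])=f[r_{t_1}(a_1),\dots,r_{t_k}(a_k)]$.
\end{lem}
\begin{proof}
Induction on $t$ and Lemma~\ref{lem:free} give $F_t\cap D\subseteq A_t$. The first two
claims then follow by induction from the definition. For the third, let
$w=f(\bar a)\in O$. If all $a_i$ are in $D$, then $r_{f(\bar t)}(w)=w$. Otherwise some
$r_{t_i}(a_i)$ is in $O$, and hence so is $r_{f(\bar t)}(w)$. The last equation is the
definition if $f[\bar a]\in O$. If $f[\bar a]\in D$, every element in it is fixed.
\end{proof}

\begin{prop}\label{prop:hard}
Let $p>|D|+1$ be prime. If $\FF$ has no cyclic polymorphism of arity $p$, then
$\CSP(\FF)$ is NP-hard. The same holds for $\FF^{=}$.
\end{prop}
\begin{proof}
For $H\ge 0$ let $\mathbb A_H$ be the finite structure whose domain is the disjoint
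union of the sets $A_t$ with $t$ of height at most $H$. We call these sets its
sorts. Its relations are
\begin{itemize}
\item the sorts, all singletons, and $\asymp$ on each sort;
\item the graph of each map $f:A_{t_1}\times\dots\times A_{t_k}\to A_{f(\bar t)}$;
\item $\Irr_f$ on each product of sorts (omitted in the case of $\FF^{=}$);
\item the relations $G_{f,S}$ on $A_\bullet$.
\end{itemize}

There is a polynomial-time reduction from $\CSP(\mathbb A_H)$ to $\CSP(\FF)$. Reject
if a variable is required to have two sorts. Otherwise require each variable of
sort $A_t$ to lie in $F_t$, and replace each atom by the definition of the
corresponding relation in $\FF$. A solution in $\mathbb A_H$ solves the new
instance. Conversely, by Lemma~\ref{lem:retract} the maps $r_t$ turn a solution in
$\FF$ into one in $\mathbb A_H$. Note here that they preserve $\Irr_f$, because a
tuple is either left unchanged or keeps an entry in $O$.

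By (C2) we may therefore assume that every $\mathbb A_H$ has a cyclic polymorphism.
We shall construct one of arity $p$ for $\FF$. Write $\rho$ for the rotation of
$p$-tuples.

\medskip\noindent
\emph{Step 1: $\mathbb A_H$ has a $p$-ary polymorphism that is cyclic on each sort.}
We use the local-to-global composition from~\cite{BK}. Call a $p$-ary polymorphism
\emph{good} on a tuple if it has the same value on all rotations of that tuple.
Start with a projection, and go through the tuples $\bar w\in A_t^p$ in order of the
height of $t$.

Suppose that $m$ is good on all earlier tuples. We claim that the values
$m(\rho^j\bar w)$ lie in a set $B$ of fewer than $p$ elements that is closed under all
polymorphisms. For $t=\bullet$ take $B=A_\bullet$. For $t=f(\bar t)$ choose tuples
$\bar a_i\in A_{t_i}^p$ such that $\bar w\asymp f[\bar a_1,\dots,\bar a_k]$
coordinatewise. Then
\[ m(\rho^j\bar w)\asymp f[m(\rho^j\bar a_1),\dots,m(\rho^j\bar a_k)]
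   =f[m(\bar a_1),\dots,m(\bar a_k)]. \]
So all these values lie in one block $B$ of $A_t$. It is closed under polymorphisms,
since they are idempotent and preserve $\asymp$. This proves the claim.

By (C3), some $p$-ary polymorphism $c$ is cyclic on $B$. The polymorphism
\[ m'(\bar x)=c\bigl(m(\bar x),m(\rho\bar x),\dots,m(\rho^{p-1}\bar x)\bigr) \]
is good on $\bar w$ and on all earlier tuples. Replace $m$ by $m'$ and continue.

\medskip\noindent
\emph{Step 2: passing to $\FF$.}
Let $\Gamma$ be the infinite problem whose variables are the tuples in $F^p$ and
whose atoms are all those that hold coordinatewise. Its solutions are exactly the
$p$-ary polymorphisms of $\FF$. The projections are solutions, and only finitely
many elements lie in blocks reachable from a given block. Hence only finitely many
classes are reachable from a class of $\Gamma$. So every variable $\bar w$ has a
shape $t(\bar w)$, defined as in Section~\ref{sec:tame}, and its entries lie in
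$F_{t(\bar w)}$. Since $\rho$ is an automorphism of $\Gamma$, we have
$t(\rho\bar w)=t(\bar w)$.

Take $m$ from Step~1 for some $H$. For the variables whose shape $t$ has height at
most $H$, put
\[ \mu(\bar w)=m\bigl(r_t(w_1),\dots,r_t(w_p)\bigr)\in A_t . \]
Then $\mu(\rho\bar w)=\mu(\bar w)$. Moreover $\mu$ satisfies all atoms of $\Gamma$ on
these variables. For irreducibility atoms, and for definitions in classes that are
not pinned, this holds because the maps $r_t$ and $m$ preserve the corresponding
relations. For a definition in a pinned class $C$, all variables involved are
pinned and have shape $\bullet$. Each of the $p$ coordinates of the definition then
lies in $G_{f,S_C}$, which $r_\bullet$ fixes and $m$ preserves.

As $H$ is arbitrary and each $\mu(\bar w)$ ranges over the finite set
$A_{t(\bar w)}$, compactness gives a solution of all of $\Gamma$ that is invariant
under $\rho$. This is the required polymorphism.
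\end{proof}

\section{Theories for which asymmetric unification is in P}

Let $m$ be a cyclic polymorphism of $\FF$, of any arity $p\geq2$. Call $I\subseteq F$
an \emph{ideal} if $m(c_1,\dots,c_p)\in I$ whenever some $c_j\in I$. Let $W$ be the
least ideal containing $O$. A \emph{translation} is a map
$\tau(x)=m(x,c_2,\dots,c_p)$. It is a \emph{$W$-translation} if some $c_j$ is in $W$,
and then all its values are in $W$. We shall use the following observation.
\begin{quote}
$(*)$ If $u\ne v$, then $\tau(u)\ne\tau(v)$ for some translation $\tau$ with all
$c_j\in\{u,v\}$.
\end{quote}
To see this, change the arguments of $m(u,\dots,u)=u$ into $v$ one at a time. At some
step the value changes, and by cyclicity we can rotate that argument to the front.

The next lemma is the only place where tameness is used.

\begin{lem}[Forgetting]\label{lem:forget}
Let $R$ be tame, let $a\asymp b$, and let $\tau$ be a $W$-translation. If $\tau(a)$ is
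deep, then $\tau(a)=\tau(b)$.
\end{lem}
\begin{proof}
Let $K$ be the set of linked pairs for which the statement holds for all $\tau$.
Translations preserve $\asymp$, and being deep depends only on the block, so $K$ is an
equivalence. It suffices to show that $K$ is closed under decomposition.

Let $f$ have arity $k\geq1$. To simplify notation we treat its first argument. So let
$(f[a,\bar a],f[b,\bar b])\in K$; then $a\asymp b$. Suppose, for a contradiction, that
for some $W$-translation $\tau_1$ the elements $u_1=\tau_1(a)$ and $v_1=\tau_1(b)$ are
distinct and deep.

Let $\beta(x)=m(x,\bot,\dots,\bot)$, applied to tuples coordinatewise. For a
$W$-translation $\tau$ with constants $c_j$, let $\hat\tau$ be the translation with
constants $f[c_j,\bot,\dots,\bot]$. Since $m$ commutes with $f$,
\[ \hat\tau(f[x,\bar s])=f[\tau(x),\beta(\bar s)]. \]
The map $\hat\tau$ is again a $W$-translation. For $k\ge2$ its constants are in $O$.
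For $k=1$, the set $\{c\mid f[c]\in W\}$ is an ideal containing $O$, so it contains $W$.

The element $\hat\tau_1(f[a,\bar a])$ is deep because $u_1$ is. By the definition of $K$,
\[ f[u_1,\beta(\bar a)]=f[v_1,\beta(\bar b)]. \]
If $k=1$, this contradicts tameness. Assume $k\ge 2$.

Both $u_1$ and $v_1$ are in $W$. Using $(*)$ repeatedly, we find $W$-translations
$\tau_2,\tau_3,\dots$ such that $u_\ell=\tau_\ell(u_{\ell-1})$ and
$v_\ell=\tau_\ell(v_{\ell-1})$ are distinct for all $\ell$. Applying the maps
$\hat\tau_\ell$ gives
\begin{equation}\label{eq:merge}
 f[u_\ell,\beta^\ell(\bar a)]=f[v_\ell,\beta^\ell(\bar b)]\qquad(\ell\ge1).
\end{equation}
By Lemma~\ref{lem:free}, all arguments in (\ref{eq:merge}) are in the finite set $D$.
So for large $\ell$ both $\beta^\ell(\bar a)$ and $\beta^\ell(\bar b)$ are
\emph{periodic}, that is, fixed by a positive power of $\beta$.

We claim that $(c,\bar s)\in\Irr_f$ for all $c\in W$ and all periodic $\bar s$. Let $I$
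be the set of all $c\in F$ with this property. It contains $O$. Since $k\geq 2$, every
tuple $(c,\bot,\dots,\bot)$ is in $\Irr_f$. Apply $m$ to one tuple $(c_j,\bar s)$ and to
the tuples $(c_i,\bot,\dots,\bot)$ for $i\ne j$. By cyclicity, for any position $j$,
\begin{equation}\label{eq:rotate}
 (c_j,\bar s)\in\Irr_f\quad\text{implies}\quad
 \bigl(m(c_1,\dots,c_p),\beta(\bar s)\bigr)\in\Irr_f .
\end{equation}
Every periodic tuple is the image under $\beta$ of a periodic tuple. So
(\ref{eq:rotate}) shows that $I$ is an ideal, and the claim follows.

Now take $\ell$ large. One constant of $\tau_{\ell+1}$ is in $W$. Use (\ref{eq:rotate})
with this constant as $c_j$, first with $\bar s=\beta^\ell(\bar a)$ and then with
$\bar s=\beta^\ell(\bar b)$. We find that both $f(u_{\ell+1},\beta^{\ell+1}(\bar a))$ and
$f(v_{\ell+1},\beta^{\ell+1}(\bar b))$ are irreducible. By (\ref{eq:merge}) they are the
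same term. Hence $u_{\ell+1}=v_{\ell+1}$, a contradiction.
\end{proof}

If $R$ is strictly tame, the conclusion of Lemma~\ref{lem:forget} also holds for
cyclic polymorphisms of $\FF^{=}$, simply because $\tau(a)\asymp\tau(b)$.

The algorithm itself is a reduction to a finite structure. It is given in
Appendix~\ref{app}, where we prove the following.

\begin{prop}\label{prop:easy}
From $R$, an integer $L>|D|$ and a set $Z\subseteq D$ one can compute a finite
structure $\TT_{L,Z}$ with the following properties.
\begin{enumerate}[(i)]
\item $\CSP(\FF)$ reduces in polynomial time to $\CSP(\TT_{L,Z})$.
\item If $\FF$ has a $p$-ary cyclic polymorphism that satisfies the conclusion of
Lemma~\ref{lem:forget}, then $\TT_{L,W\cap D}$ has a $p$-ary cyclic polymorphism.
\item If $\FF$ has any cyclic polymorphism, then problems of depth at most $L$ can be
solved in polynomial time.
\end{enumerate}
The same holds for $\FF^{=}$, with a corresponding structure $\TT^{=}_{L,Z}$.
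\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:depth}]
By Lemma~\ref{lem:remove} we may work with $\CSP(\FF)$ and $\CSP(\FF^{=})$. Both are in
NP by (i). If there is no cyclic polymorphism of arity $p$, the problem is
NP-complete by Proposition~\ref{prop:hard}. Suppose that there is one. Then (iii)
completes the proof of Theorem~\ref{thm:depth}. Under the assumptions of
Theorem~\ref{thm:main} the conclusion of Lemma~\ref{lem:forget} holds, so the problem
is in P by (i), (ii) and (C1).

To classify a given tame $R$, put $L=|D|+1$ and test whether any of the finitely many
structures $\TT_{L,Z}$ has a cyclic polymorphism of arity $p$. If one does, the problem
is in P by (i) and (C1). If none does, then $\FF$ has none by Lemma~\ref{lem:forget} and
(ii), and the problem is NP-complete. For part (b) use $\TT^{=}_{L,Z}$.
\end{proof}

\head{Example}
Consider the system
\[ f(a,z)\to f(b,z),\qquad g(a)\to a,\qquad g(b)\to b, \]
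where $a,b,z$ are constants. The elements $a$ and $b$ are linked and deep, so neither
decomposition nor the cycle check is sound. But $g$ is injective, so the system is
tame. Define a commutative operation $\wedge$ on normal forms by
\begin{gather*}
 z\wedge x=z,\qquad a\wedge a=a,\qquad a\wedge b=b\wedge b=b,\\
 f(x_1,x_2)\wedge f(y_1,y_2)=f[x_1\wedge y_1,\,x_2\wedge y_2],\\
 g[x]\wedge g[y]=g[x\wedge y]\quad\text{unless }x,y\in\{a,b\},
\end{gather*}
with value $\bot$ in all remaining cases. By induction, $a\wedge y=b\wedge y$ for
$y\ne a$. It follows that $\wedge$ commutes with $f$, and it clearly commutes with $g$.
Also by induction, $x\wedge y\in\{a,b\}$ only if $x,y\in\{a,b\}$, and $x\wedge y=z$ only
if $z\in\{x,y\}$. Hence $\wedge$ preserves $\Irr_g$ and $\Irr_f$. So it is a cyclic
polymorphism of arity two. By Lemma~\ref{lem:forget}, Proposition~\ref{prop:easy} and
(C1), asymmetric unification modulo this system is in P.

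\section{Theories for which unification is in P whereas asymmetric unification is NP-complete}

The \emph{table} of a finite algebra $\mathbf B$ is the convergent system with one
constant for each element and the rules $f(\bar a)\to f^{\mathbf B}(\bar a)$. The
rotation argument used above settles its complexity without any assumption on the
unary operations.

\begin{cor}
If $\mathbf B$ has at least two elements and an operation $f$ of arity $k\ge2$, then
asymmetric unification modulo the table of $\mathbf B$ is NP-complete.
\end{cor}
\begin{proof}
Here $D$ is the set of elements of $\mathbf B$. By Propositions~\ref{prop:hard}
and~\ref{prop:easy}(i), it suffices to rule out a cyclic polymorphism $m$ of prime
arity $p>\max(k,|D|+1)$. By counting, $f[\bar a]=f[\bar b]$ for two distinct tuples over
$D$, say with $a_1\ne b_1$. By $(*)$ some translation $\tau$ separates $a_1$ and $b_1$.
With $\beta(x)=m(x,\bot,\dots,\bot)$ we get, as before,
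\[ f[\tau(a_1),\beta(a_2),\dots,\beta(a_k)]=f[\tau(b_1),\beta(b_2),\dots,\beta(b_k)]. \]
So $d=\beta(a_2)$ is in $D$. For $j\le k$ take the tuple with $a_2$ in position $j$ and
$\bot$ elsewhere, and add $p-k$ copies of $(\bot,\dots,\bot)$. These $p$ tuples are in
$\Irr_f$, and $m$ maps them to $(d,\dots,d)$. But $f(d,\dots,d)$ is a left-hand side.
\end{proof}

\head{Example}
Let $\mathbf B$ be a nontrivial finite Abelian group. The algebra of normal forms
retracts onto $\mathbf B$. So by Lemma~\ref{lem:remove}, ordinary unification modulo the
table amounts to solving linear equations in $\mathbf B$, and is in P. Asymmetric
unification modulo the same rules is NP-complete.

\appendix
\section{Asymmetric Unifiability modulo a Ground System}\label{app}

We prove Proposition~\ref{prop:easy}. Fix $L>|D|$ and $Z\subseteq D$. For $\FF^{=}$, omit
everything that concerns $\Irr_f$. Functions are applied to sets elementwise and to
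pairs coordinatewise.

\head{Sorts}
A variable whose shape $t$ has height at most $L$ gets the \emph{low sort} $t$. For any
other variable, replace the subterms at depth $L$ of its shape by $\bullet$. The result
$t$ has height $L$, and the variable gets the \emph{high sort} $t$. Low and high sorts
are regarded as distinct, and there are finitely many of them. If $t$ is high, then all
elements of $F_t$ are deep. In either case, solutions map the variable into $F_t$. Put
$O_t=F_t\cap O$.

Sorts $t_1,\dots,t_k$ \emph{fit} $t$ under $f$ if one of the following holds:
\begin{itemize}
\item all of these sorts are low and $t=f(t_1,\dots,t_k)$;
\item $t$ is high and is obtained from $f(t_1,\dots,t_k)$ by replacing some subterms by
$\bullet$.
\end{itemize}
In both cases $f[F_{t_1},\dots,F_{t_k}]\subseteq F_t$. In a definition whose class is not
pinned, the sorts of the arguments fit the sort of the defined variable.

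\head{Tokens}
A \emph{token} of a low sort $t$ is a singleton $\{a\}$ with $a\in A_t$. A token of a high
sort $t$ is a singleton $\{d\}$ with $d\in D\cap F_t$, or a nonempty set of the form $X$ or
$X\cup O_t$ with $X\subseteq Z\cap F_t$. There are finitely many tokens.

Two tokens $S,S'$ of the same sort are \emph{linked} if they are equal, or if they are
singletons $\{a\},\{b\}$ with $a\asymp b$. In these two cases we put, respectively,
\[ \langle S,S\rangle=\{(w,w)\mid w\in S\},\qquad
   \langle\{a\},\{b\}\rangle=\{(a,b)\}. \]

\head{The reduction}
Given a problem $\Gamma$, compute its classes, the anchors of its pinned classes, and
the sorts of its variables. This takes polynomial time, since shapes are needed only
down to a fixed depth. The new problem $\widehat\Gamma$ asks for a token $T_x$ of the sort
of $x$, for each variable $x$, subject to the following constraints.
\begin{enumerate}[(T1)]
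\item If $x\sim x'$, then $T_x$ and $T_{x'}$ are linked.
\item If $x=f[\bar y]$ and $x'=f[\bar z]$ are definitions, possibly the same one, in a
class that is not pinned, then the pairs of tokens below are linked and
\[ f\bigl[\langle T_{y_1},T_{z_1}\rangle,\dots,\langle T_{y_k},T_{z_k}\rangle\bigr]
   \subseteq\langle T_x,T_{x'}\rangle . \]
\item If $x=f[\bar y]$ is a definition in a pinned class $C$, then
$T_x\times T_{y_1}\times\dots\times T_{y_k}\subseteq G_{f,S_C}$.
\item If $\Irr_f(\bar y)$ is an atom, then
$T_{y_1}\times\dots\times T_{y_k}\subseteq\Irr_f$.
\end{enumerate}
All variables in (T3) have the low sort $\bullet$.

Let $\TT_{L,Z}$ be the disjoint union of the sets of tokens of the various sorts. Its
relations are the sorts and all relations of the forms (T1)--(T4), with fitting sorts in
(T2). There are finitely many. They are computable, because by Lemma~\ref{lem:free} it
is enough to test one representative of each set $O_t$ that occurs in an argument.

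We next describe how sets are rounded to tokens. For nonempty $X\subseteq F_t$ let
\[ \cl(X)=\begin{cases}
 r_t(X)&\text{if $t$ is low,}\\
 X&\text{if $t$ is high and $X\subseteq D$,}\\
 X\cup O_t&\text{otherwise.}\end{cases} \]
If $X$ is a singleton, then $\cl(X)$ is a token. Call a nonempty set
$Q\subseteq F_t\times F_t$ \emph{simple} if it consists of one linked pair, or if $t$ is high
and $Q$ consists of pairs of the form $(w,w)$. If $X$ and $X'$ are the two projections of a
simple $Q$, then $\cl(X)$ and $\cl(X')$ are equal or are singletons of linked elements. So we
can define $\cl(Q)=\langle\cl(X),\cl(X')\rangle$, by the same formulas as for tokens.

\begin{appxlem}[Rounding]\label{lem:round}
\begin{enumerate}[(a)]
\item Suppose that $t_1,\dots,t_k$ fit $t$ under $f$, and that $Q_1,\dots,Q_k,Q$ are simple
sets of these sorts. If $f[Q_1,\dots,Q_k]\subseteq Q$, then
$f[\cl(Q_1),\dots,\cl(Q_k)]\subseteq\cl(Q)$.
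\item If $X_1\times\dots\times X_k\subseteq\Irr_f$, then
$\cl(X_1)\times\dots\times\cl(X_k)\subseteq\Irr_f$.
\end{enumerate}
\end{appxlem}
\begin{proof}
(a) If $t$ is low, this is Lemma~\ref{lem:retract}. Let $t$ be high, so that
$Q\subseteq\cl(Q)$. Every pair in $Q_i$ or $\cl(Q_i)$ is either in $D\times D$ or is an
\emph{outer pair} $(w,w)$ with $w\in O$. The two sets have the same pairs in $D\times D$, and
$\cl(Q_i)$ has an outer pair only if $Q_i$ has one.

Take $(a_i,b_i)\in\cl(Q_i)$ for each $i$. If none of these pairs is outer, then
$(f[\bar a],f[\bar b])\in Q$. Otherwise replace each outer pair by an outer pair of $Q_i$,
obtaining $(a_i',b_i')\in Q_i$. Then $(f[\bar a'],f[\bar b'])$ is in $Q$ and its first entry is
in $O$, so it is an outer pair. This has two consequences. First, $\cl(Q)$ contains $(w,w)$
for every $w\in O_t$. Second, $\bar a'=\bar b'$ by Lemma~\ref{lem:free}, and therefore
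$\bar a=\bar b$. Since $f[\bar a]\in O_t$, we conclude that $(f[\bar a],f[\bar b])\in\cl(Q)$.

(b) A tuple in the second product either has an entry in $O$ or lies in the first product.
\end{proof}

\begin{appxlem}[Soundness and completeness]\label{lem:correct}
$\Gamma$ has a solution if and only if $\widehat\Gamma$ has one.
\end{appxlem}
\begin{proof}
Let $\theta$ solve $\Gamma$, and put $T_x=\cl(\{\theta(x)\})$. If $x\sim x'$, then
$\{(\theta(x),\theta(x'))\}$ is simple. This gives (T1), and Lemma~\ref{lem:round} gives (T2)
and (T4). Constraint (T3) holds by the choice of $S_C$.

Conversely, let the tokens $T_x$ solve $\widehat\Gamma$. We define $\theta$ class by class so that
\begin{equation}\label{eq:inv}
 (\theta(x),\theta(x'))\in\langle T_x,T_{x'}\rangle\qquad\text{whenever }x\sim x'.
\end{equation}
In particular $\theta(x)\in T_x$. If all tokens of a class are singletons, let $\theta(x)$ be the
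element of $T_x$.

In any other class, all variables have the same token by (T1). Such a class has a high sort,
so it has a definition and is not pinned. These classes therefore lie on no cycle, and we
can treat each of them after its successors. Choose one definition $x=f[\bar y]$ in the class,
and give the value $f[\theta(\bar y)]$ to all its variables. This value is in $T_x$, by (T2) with
the chosen definition taken twice. So (\ref{eq:inv}) is maintained.

It remains to check the atoms. Irreducibility atoms hold by (T4), and definitions in pinned
classes hold by (T3). Let $x'=f[\bar z]$ be any other definition. If $T_{x'}$ is a singleton,
then (T2) gives $f[\theta(\bar z)]\in T_{x'}=\{\theta(x')\}$. If not, apply (T2) and (\ref{eq:inv})
to this definition and the chosen definition $x=f[\bar y]$ of its class. Since $T_x=T_{x'}$, we
get $f[\theta(\bar z)]=f[\theta(\bar y)]=\theta(x')$.
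\end{proof}

This proves part (i) of Proposition~\ref{prop:easy}. The next lemma proves part (ii).

\begin{appxlem}[Cyclicity]\label{lem:cyclic}
Let $m$ be a $p$-ary cyclic polymorphism of $\FF$ that satisfies the conclusion of
Lemma~\ref{lem:forget}, and let $Z=W\cap D$. For tokens of a common sort put
\[ \widehat m(S_1,\dots,S_p)=\cl\bigl(m(S_1,\dots,S_p)\bigr), \]
and give $\widehat m$ one fixed value on all tuples of mixed sorts. Then $\widehat m$ is a cyclic
polymorphism of $\TT_{L,Z}$.
\end{appxlem}
\begin{proof}
The set $F_t$ is definable, hence closed under $m$. If all $S_j$ are singletons, so is
$m(S_1,\dots,S_p)$. Otherwise the sort is high, and some $S_j$ is contained in
$Z\cup O=W$. Then $m(S_1,\dots,S_p)\subseteq W$. In both cases the value of $\widehat m$ is a token.
Cyclicity is inherited from $m$.

Suppose that $S_j$ and $S'_j$ are linked for $j=1,\dots,p$, and put
\[ Q=m\bigl(\langle S_1,S_1'\rangle,\dots,\langle S_p,S_p'\rangle\bigr). \]
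We claim that $Q$ is simple. If all these tokens are singletons, then $Q$ is one linked pair.
Otherwise the sort $t$ is high, and $S_j=S'_j\subseteq W$ for some $j$. A pair in $Q$ then has the
form $(m(\bar w),m(\bar w'))$, where $w_i\asymp w_i'$ for all $i$ and $w_j=w'_j\in W$. Change
$\bar w$ into $\bar w'$ one entry at a time. By cyclicity, each change compares the values of a
$W$-translation at two linked elements. These values are in $F_t$, so they are deep, and by
assumption they are equal. Hence $m(\bar w)=m(\bar w')$, which proves the claim.

The projections of $Q$ are $m(S_1,\dots,S_p)$ and $m(S'_1,\dots,S'_p)$. So
$\widehat m(S_1,\dots,S_p)$ and $\widehat m(S'_1,\dots,S'_p)$ are linked, and
\[ \bigl\langle\widehat m(S_1,\dots,S_p),\widehat m(S'_1,\dots,S'_p)\bigr\rangle=\cl(Q). \]
Thus $\widehat m$ preserves (T1).

Given $p$ tuples that satisfy a constraint (T2), form $Q_1,\dots,Q_k$ in this way from the
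argument pairs, and $Q$ from the result pairs. Since $m$ commutes with $f$, we have
$f[Q_1,\dots,Q_k]\subseteq Q$. Lemma~\ref{lem:round}(a) now shows that (T2) is preserved.
Constraint (T3) is preserved because $m$ preserves the definable relation $G_{f,S}$ and
$r_\bullet$ fixes $D$. Finally, (T4) is preserved by Lemma~\ref{lem:round}(b), because $m$
preserves $\Irr_f$.
\end{proof}

For part (iii), note that a problem of depth at most $L$ uses only low sorts. All their tokens
are singletons, and for singletons the last proof does not use Lemma~\ref{lem:forget}. So any
cyclic polymorphism of $\FF$ yields one of the restriction of $\TT_{L,Z}$ to the low sorts.
Lemma~\ref{lem:correct} and (C1) then give a polynomial-time algorithm. This completes the proof
of Proposition~\ref{prop:easy}.

\end{document}
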